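\documentclass[11pt,a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}

\title{Sharp Bounds for Reducing Expectation Constraints\\
to Unconstrained Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
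\maketitle

\begin{abstract}
We determine how much unconstrained optimization is needed, in the worst case,
to solve a bounded stochastic program with expectation constraints. A
reduction submits $R$ adaptively chosen losses of a single observation, with
arbitrary auxiliary variables, to a black-box solver. The solver minimizes each
expected loss to within a fraction $\delta$ of the range of the loss. The
reduction must return an $\epsilon$-minimizer of the objective plus the
constraint violation; for nonconvex problems it may return a randomized
decision. For constraint samples in the unit ball and the Euclidean violation,
the least possible value of $R\log(1+1/\delta)$ is asymptotic to
$\pi/\epsilon$ as $\epsilon\to0$. For $m$ constraints of unit range and the
maximum violation, it is asymptotic to $(\log m)/\epsilon$, provided that
$\log(1/\epsilon)=o(\log m)$. Both statements hold whenever $R=o(D/\log D)$,
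where $D$ is the stated value. Thus a single penalty problem must be solved to
exponentially small error, although polynomially small error suffices for
deterministic constraints or for losses of two observations. The upper bounds
combine sampled Lagrangians through a discrete Hilbert transform. In the
Euclidean case, convex losses suffice when the objective is convex and the
constraints are affine. The lower bounds use martingales of linear programs
whose solutions must be revised exponentially often. A superpolynomial
obstruction remains for smooth convex problems of polynomial dimension with a
fixed Slater margin.
\end{abstract}

\section{Introduction}\label{s:introduction}

Consider the stochastic program
\begin{equation}\label{eq:prob}
 \min_{x\in X}F(x)\qquad\text{subject to}\qquad C_i(x)\le0,\quad i=1,\ldots,m,
\end{equation}
where
\begin{equation}\label{eq:expectations}
 F(x)=\EE_P[f(x,\xi)],\qquad C(x)=\EE_P[c(x,\xi)].
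\end{equation}
The set $X$ and the integrands $f$ and $c$ are known. The law $P$ of $\xi$ is
unknown. Convexity is assumed only where it is mentioned.

The classical way to remove the constraints is to minimize a penalty function
$W=F+\phi$, in which $\phi$ measures their violation. If the constraints are
deterministic, then $W$ is the expectation of the loss $f+\phi$, and one call
to a solver for unconstrained risk minimization is enough. Under
\eqref{eq:expectations}, the violation is a nonlinear function of a mean, and
this argument fails.

In the ghost-penalty approach of \cite{ghost2021}, the function $W$ serves only
as a Lyapunov function. Choudhary, Facchinei, Kungurtsev, Lampariello, and
Scutari \cite{ghostSA} carry that approach over to \eqref{eq:prob}. They point
out that averaging sampled violations changes the population problem, and they
use batches of random size to remove the bias of their search direction. Their
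observation raises a more basic question. Could some other loss, perhaps on a
much larger space, take the place of the ghost penalty? If one loss is not
enough, how many are needed, and how accurately must they be minimized?

Several particular reductions are known. The Lagrangian scheme of
\cite{agarwal2018} makes $O(\epsilon^{-2}\log m)$ calls to a risk minimizer and
returns a randomized decision; see also \cite{cotter2019}. Klein and Young
\cite{klein2015} prove a lower bound of this order for Lagrangian relaxation of
packing and covering problems. Such bounds depend on the form of the
subproblems: with quadratic subproblems, smoothing improves the dependence on
$\epsilon$ to $1/\epsilon$ \cite{nesterov2005,bienstock2006}. The theory of
elicitation allows general losses, but its lower bounds concern the number of
variables or observations needed for exact recovery
\cite{frongillo2021,casalaina2017,jia2026}. Here the number of variables is
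unrestricted and approximate recovery is accepted. For one call, our question
asks for the best surrogate risk bound, in the sense of \cite{bartlett2006},
over all bounded losses. Methods that process samples directly, such as
\cite{ghostSA,cui2026,liu2026}, lie outside the model.

The first contribution is a lower bound for every reduction that uses losses of
a single observation. Suppose that it makes $R$ calls, each solved to relative
accuracy $\delta$, and minimizes $W$ to within $\epsilon\le1/10$. Under the
normalizations of Assumption~\ref{as:normal}, there are linear programs on
which
\begin{equation}\label{eq:intro-lower}
 R\log(1+1/\delta)\ge
 \begin{cases}
 \pi/\epsilon-12,&\text{Euclidean violation},\\
 (1/\epsilon-3)\log\lfloor m\epsilon^3\rfloor-\log2,
   &\text{maximum violation, }m\ge\epsilon^{-3}.
 \end{cases}
\end{equation}
The left side is, up to the base of the logarithm, the total number of correct
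digits supplied by the solver. For deterministic constraints,
$O(\log(1/\epsilon))$ digits suffice. The programs behind
\eqref{eq:intro-lower} have exponentially many variables. We therefore also
construct smooth convex problems of polynomial dimension, with a fixed Slater
margin, on which a bounded number of calls requires superpolynomial accuracy.

The second contribution is a reduction that attains both leading terms in
\eqref{eq:intro-lower}, including their constants, in the regimes specified in
Corollary~\ref{cor:sharp}. In those regimes the digits may be concentrated in
one call or spread over many, and their total stays the same. The reduction
needs no convexity if randomized decisions are allowed. Its losses are
antisymmetric combinations of sampled Lagrangians, minimized jointly over
decisions and multipliers. They are large and nonconvex. For a convex objective,
affine constraints, and the Euclidean violation, a second construction attains
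the same tradeoff with convex losses.

The constant $\pi$ comes from triangular truncation, whose logarithmic growth
and connection with the Hilbert matrix are classical
\cite{kwapien1970,mathias1993}. We use the square-root factorization of the
triangular matrix, familiar from Schur multipliers and private counting
\cite{bennett1977,fichtenberger2023}. Triangular patterns also govern the
length of best-response sequences in games \cite{assos2023}, and bounding
revisions of an opinion by a martingale potential is an idea from agreement
protocols \cite{aaronson2005}. What we add is the conversion of these patterns
into losses and into martingales of constrained problems.

Section~\ref{s:model} defines the model. Section~\ref{s:upper} constructs the
reductions. Section~\ref{s:lower} proves the lower bounds and combines them
with the upper bounds.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $u_+$ for the componentwise
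positive part of $u$. Logarithms are natural. Constants implied by $O(\cdot)$
are absolute. A \emph{word} is a finite sequence; $|y|$ is its length, $yz$ is
a concatenation, and $y|_l$ is the prefix of length $l$.

\section{Penalties and reductions}\label{s:model}

A \emph{decision} is a finitely supported probability $p$ on $X$. The symbols
$f(p,\xi)$, $c(p,\xi)$, $F(p)$, and $C(p)$ denote averages under $p$. Given a
set of multipliers $\cM\subset\RR^m_+$, define
\begin{equation}\label{eq:penalty}
 h(u):=\max_{\mu\in\cM}\mu^Tu,\qquad \phi(p):=h(C(p)),\qquad
 W(p):=F(p)+\phi(p),\qquad W^*:=\inf_pW(p).
\end{equation}

\begin{assumption}[Normalization]\label{as:normal}
The integrands are measurable in $\xi\in\Xi$, $|f|\le1$, and one of the
following settings applies.
\begin{itemize}
\item[(E)] $\|c\|\le1$ and $\cM=\{\mu\ge0:\|\mu\|\le1\}$, so that
$\phi=\|C_+\|$. The number $m$ is unrestricted.
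\item[(M)] Each $c_i$ takes values in $[-b_i,1-b_i]$ for a constant
$b_i\in[0,1]$, and $\cM=\{\mu\ge0:\|\mu\|_1\le1\}$, so that
$\phi=\max\{0,C_1,\ldots,C_m\}$.
\end{itemize}
\end{assumption}

Setting (M) describes upper bounds on the means of $m$ losses with values in
$[0,1]$. There $W$ is the ghost penalty of \cite{ghostSA}, with the penalty
parameter absorbed into the scale of $f$.

A decision $p$ is an \emph{$\epsilon$-solution} if $W(p)\le W^*+\epsilon$. Let
$F^*$ be the optimal value of \eqref{eq:prob}, so that $W^*\le F^*$. If some
$\mu\in\frac12\cM$ satisfies $F+\mu^TC\ge F^*$ on $X$, then
$F(p)\ge F^*-\phi(p)/2$, and every $\epsilon$-solution has
$F(p)\le F^*+\epsilon$ and $\phi(p)\le2\epsilon$. If $X$, $F$, and the $C_i$
are convex, the barycenter of an $\epsilon$-solution is again an
$\epsilon$-solution, and no randomization is needed.

\begin{definition}[Reduction]\label{def:reduction}
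A \emph{loss} is a function $\ell:Y\times\Xi\to[0,1]$, measurable in $\xi$,
where $Y$ is any nonempty set. A point $y\in Y$ is a \emph{$\delta$-answer}
for $P$ if
\[
 \EE_P\ell(y,\xi)\le\inf_{y'\in Y}\EE_P\ell(y',\xi)+\delta .
\]
A \emph{solver} for $P$ returns a $\delta$-answer to each submitted loss; its
choice may depend on the losses submitted so far. An
\emph{$(R,\delta)$-reduction} knows $(X,f,c)$ but not $P$. It submits at most
$R$ losses, each depending on the earlier answers, and then outputs a decision.
It has \emph{accuracy $\epsilon$} if the output is an $\epsilon$-solution for
every $P$ and every solver for $P$. A randomized reduction is required to
succeed with probability at least $1/2$ for every $P$ and every solver.
\end{definition}

No regularity or computability is imposed on the losses. By rescaling,
minimizing the expectation of a function with $|\ell|\le U$ to within $\tau$ is
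a call with $\delta=\tau/(2U)$. Lagrangian subproblems, sampled quadratic
penalties, and the estimation of means by least squares are all calls of this
kind.

\begin{remark}[Two cases in which one cheap call suffices]\label{rem:easy}
If $c$ does not depend on $\xi$, the loss $f+\phi$ gives a
$(1,\epsilon/3)$-reduction. Suppose instead that a loss may use two independent
observations. The expectation of
\[
 f(p,\xi)+h(u)+\frac1{2\epsilon}\bigl(c(p,\xi)-u\bigr)^T\bigl(c(p,\xi')-u\bigr)
\]
is $F(p)+h(u)+\|C(p)-u\|^2/(2\epsilon)$. It equals $W(p)$ at $u=C(p)$, and it
is at least $W(p)-\epsilon/2$ because $h$ is $1$-Lipschitz. Restrict $u$ to the
ball or box of Assumption~\ref{as:normal}. One call then suffices, with
$\delta$ of order $\epsilon^2$ in (E) and $\epsilon^2/m$ in (M). This standard
double-sampling device is unavailable when, for example, the constraints are
conditional on a context that is observed only once.
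\end{remark}

\section{Reductions from the Hilbert transform}\label{s:upper}

Let $\cL(x,\mu,\xi):=f(x,\xi)+\mu^Tc(x,\xi)$, so that $|\cL|\le2$ for
$\mu\in\cM$. Fix an integer $N\ge2$, and define the odd sequence
\[
 w_k:=\frac1k-\frac1N\quad(1\le k\le N),\qquad
 w_0:=0,\qquad w_k:=0\quad(k>N),\qquad w_{-k}:=-w_k .
\]
Its one-sided sum $G:=\sum_{k\ge1}w_k$ satisfies $\log N-1\le G\le\log N$. The
\emph{energy} of a word $y=((x_1,\mu_1),\ldots,(x_T,\mu_T))$ with letters in
$X\times\cM$ is
\begin{equation}\label{eq:energy}
 \cE(y,\xi):=\sum_{s,t=1}^Tw_{t-s}\cL(x_s,\mu_t,\xi)
 =\sum_{s<t}w_{t-s}\bigl[\cL(x_s,\mu_t,\xi)-\cL(x_t,\mu_s,\xi)\bigr].
\end{equation}
Put $E(y):=\EE_P\cE(y,\xi)$. Appending one letter changes $\cE$ by at most
$4G$.

\subsection{Auxiliary lemmas}

A word with a poor weighted average can be extended with a large gain in
expected energy. On the other hand, a long word has little energy per letter.
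We prove these two facts first.

\begin{lemma}[Gain from one letter]\label{lem:gain}
Let $|y|=T\ge N$, and let $p(y)$ be the decision that gives mass $w_k/G$ to
$x_{T+1-k}$ for $1\le k\le N$. Then
\[
 G\bigl(W(p(y))-W^*\bigr)\le\sup_{|z|=1}\bigl[E(yz)-E(y)\bigr].
\]
\end{lemma}

\begin{proof}
Let $\bar\mu:=G^{-1}\sum_{k=1}^Nw_k\mu_{T+1-k}\in\cM$. For $z=(x,\mu)$,
\[
 E(yz)-E(y)=G\bigl[F(p(y))+\mu^TC(p(y))\bigr]-G\bigl[F(x)+\bar\mu^TC(x)\bigr].
\]
The maximum of the first bracket over $\mu$ is $W(p(y))$. The infimum of the
second over $x$ is at most $F(p)+\bar\mu^TC(p)\le W(p)$ for every decision $p$.
\end{proof}

\begin{lemma}[Pathwise energy bound]\label{lem:energy}
Under Assumption~\ref{as:normal}, every word of length $T\ge N$ satisfies, for
every $\xi$,
\[
 \cE(y,\xi)\le4NG+T\cdot
 \begin{cases}\pi,&\text{in (E)},\\ \log(mT/N)+6,&\text{in (M)}.\end{cases}
\]
\end{lemma}

\begin{proof}
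The sum $\sum_{t=1}^Tw_{t-s}$ has absolute value at most $G$. It vanishes
except for at most $2N$ indices $s$ near the two ends. Hence the terms of
\eqref{eq:energy} containing $f$ contribute at most $2NG$. It remains to bound
$\sum_{s,t}w_{t-s}\mu_t^Tc_s$, where $c_s:=c(x_s,\xi)$.

\paragraph{The Euclidean violation.}
The Fourier symbol of $w$ is $2i\sum_{k=1}^N(1-k/N)\sin(k\alpha)/k$. This is a
Fej\'er mean of the function $i(\pi-\alpha)$ on $(0,2\pi)$, so its modulus is
at most $\pi$. Convolution with $w$ therefore has norm at most $\pi$ on
$\ell^2(\mathbb Z;\RR^m)$. Both $(\mu_t)$ and $(c_s)$ have norm at most
$\sqrt T$ in this space, which gives the bound $\pi T$.

\paragraph{The maximum violation.}
Write $c_s=u_s-b$ with $u_s\in[0,1]^m$. The terms containing $b$ contribute at
most $2NG$, by the argument used for $f$. The remaining terms are at most
\begin{equation}\label{eq:max-sum}
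 \sum_{t=1}^T\max_{1\le i\le m}\Bigl(\sum_{s=1}^Tw_{t-s}u_{s,i}\Bigr)_+ .
\end{equation}
This expression is convex in $u$, so we may assume that $u_{s,i}\in\{0,1\}$.
Let $S_i$ be the union of the intervals $[s-1,s]$ with $u_{s,i}=1$, and put
$\psi_i(a):=\mathrm{p.v.}\int_{S_i}(a-a')^{-1}\,da'$. The identity of Stein and
Weiss \cite{stein1959} for the Hilbert transform of an indicator states that
\[
 \bigl|\{a\in\RR:|\psi_i(a)|>\lambda\}\bigr|=\frac{2|S_i|}{\sinh\lambda},
 \qquad\lambda>0 .
\]
Since $1/\sinh\lambda\le\frac83e^{-\lambda}$ for $\lambda\ge\log2$,
\begin{equation}\label{eq:stein-weiss}
 \int_0^T\max_i|\psi_i|\le T\log(2m)
   +m\int_{\log(2m)}^\infty\frac{2T}{\sinh\lambda}\,d\lambda
 \le T\Bigl(\log(2m)+\frac83\Bigr).
\end{equation}
Direct integration gives $\int_{t-1}^t\psi_i=\sum_s\omega_{t-s}u_{s,i}$, where
$\omega$ is odd and, for $k\ge1$,
\[
 \omega_k=\int_{-1}^1\frac{1-|a|}{k+a}\,da
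 =(k+1)\log(k+1)-2k\log k+(k-1)\log(k-1).
\]
Jensen's inequality shows that $\omega_k\ge1/k\ge w_k$ for $k\ge1$. As
$0\le u_{s,i}\le1$, telescoping yields
\[
 \sum_s(w_{t-s}-\omega_{t-s})u_{s,i}
 \le\sum_{k=1}^{T-1}(\omega_k-w_k)\le\log T+1-G\le\log(T/N)+2 .
\]
Together with \eqref{eq:stein-weiss}, this bounds \eqref{eq:max-sum} by
$T(\log(mT/N)+6)$.
\end{proof}

\subsection{Exchanging calls for accuracy}

The reduction looks for a word whose energy cannot be increased much by one
more letter. Each call shortens the length of the extensions that have been
ruled out. Define
\begin{equation}\label{eq:A-kappa}
 (A,\kappa):=
 \begin{cases}
 (\epsilon^{-1},\ \pi),&\text{in (E)},\\
 (\epsilon^{-1}\log(3m),\ \log m+4\log A+8),&\text{in (M)}.
 \end{cases}
\end{equation}

\begin{theorem}[Upper bound]\label{th:upper}
There is an absolute constant $K_0$ with the following property. Under
Assumption~\ref{as:normal}, for every $0<\epsilon\le1/10$ and every integer
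$R\ge1$, there is a deterministic $(R,\delta)$-reduction of accuracy $\epsilon$
with
\begin{equation}\label{eq:upper}
 \log\frac1\delta\le\frac{\kappa}{R\epsilon}+K_0\log A .
\end{equation}
\end{theorem}

\begin{proof}
Take $N:=\lceil\exp(\kappa/\epsilon+3)\rceil$, so that
$\kappa/\epsilon+2\le G\le\kappa/\epsilon+4$. Since $A\ge1/\epsilon\ge10$,
\[
 \kappa/\epsilon\le A(4\log A+9)\le2A^2,\qquad \kappa+4G\le A^3 .
\]
Let $T_0=2^q$ be the least power of two that is at least $NA^4$, and set
\[
 B:=2^{\lceil q/R\rceil},\qquad T_r:=\max\{1,T_0/B^r\},\qquad
 \eta:=\frac{\epsilon}{2q}.
\]
Let $R'$ be the first index with $T_{R'}=1$. Then $R'\le\min\{R,q\}$, and
$T_{r-1}/T_r$ is an integer between $2$ and $B$ for $1\le r\le R'$. We
construct words $y^0,\ldots,y^{R'}$ such that
\begin{equation}\label{eq:invariant}
 E(y^rz)-E(y^r)\le(\kappa+\epsilon+2r\eta)T_r
 \qquad\text{whenever }|z|=T_r .
\end{equation}

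\paragraph{Initialization.}
Let $y^0$ consist of $N$ copies of one letter. Its energy is zero. Since
$(T_0+N)/N\le3A^4$, Lemma~\ref{lem:energy} gives, for $|z|=T_0$,
\[
 E(y^0z)\le\kappa(T_0+N)+4NG\le\kappa T_0+NA^3\le(\kappa+\epsilon)T_0 .
\]

\paragraph{The $r$th call.}
Let $Y_r$ be the set of words whose length belongs to
$\{0,T_r,2T_r,\ldots,T_{r-1}\}$. Minimize the expectation of
\[
 \ell_r(z,\xi):=\bigl(\kappa+\epsilon+(2r-1)\eta\bigr)|z|
   -\cE(y^{r-1}z,\xi)+\cE(y^{r-1},\xi)
\]
over $Y_r$ to within $\eta T_r$. Denote the answer by $z^r$, and put
$y^r:=y^{r-1}z^r$. The empty word has loss zero. By \eqref{eq:invariant} at
$r-1$, a word of length $T_{r-1}$ has expected loss at least
$\eta T_{r-1}>\eta T_r$. Hence $|z^r|<T_{r-1}$. For any $z$ of length $T_r$ we
therefore have $z^rz\in Y_r$, and
\[
 \EE_P\ell_r(z^rz,\xi)\ge\EE_P\ell_r(z^r,\xi)-\eta T_r .
\]
This inequality is \eqref{eq:invariant} at $r$.

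\paragraph{Output and relative accuracy.}
Return $p(y^{R'})$. Lemma~\ref{lem:gain} and \eqref{eq:invariant} give
\[
 W(p(y^{R'}))-W^*\le(\kappa+2\epsilon)/G\le\epsilon .
\]
Finally, $|\ell_r|\le(\kappa+2\epsilon+4G)T_{r-1}\le2A^3BT_r$. Thus
$\delta=\epsilon/(8qA^3B)$ suffices for every call. We have
$\log T_0\le\kappa/\epsilon+O(\log A)$, $q=O(A^2)$, and
$\log B\le R^{-1}\log T_0+\log2$. This proves \eqref{eq:upper}.
\end{proof}

\subsection{Convex subproblems}

Theorem~\ref{th:upper} counts calls and accuracy only. The next result shows
that, for affine constraints in setting (E), the same bound does not require a
solver for nonconvex problems. The proof uses an estimate sequence in the sense
of Nesterov \cite{nesterov2005}. The symbols $N$, $w$, $G$, and $\eta$ are
redefined in it.

\begin{theorem}[Convex losses]\label{th:convex}
In setting (E), suppose that $X$ is convex, each $f(\cdot,\xi)$ is convex, and
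each $c(\cdot,\xi)$ is affine. Let $0<\epsilon\le1/10$ and $R\ge1$. There is a
deterministic $(R,\delta)$-reduction of accuracy $\epsilon$ with
\[
 \log\frac1\delta\le\frac{\pi}{R\epsilon}+O\Bigl(\log\frac1\epsilon\Bigr),
\]
whose losses are convex for every $\xi$. Each loss involves
$O(\epsilon^{-2}e^{\pi/(R\epsilon)})$ copies of the variable $x$, and two
vectors in $\RR^m$ for each copy.
\end{theorem}

\begin{proof}
We may assume that $R\le1/\epsilon$; otherwise use only
$\lfloor1/\epsilon\rfloor$ calls.

\paragraph{Weights.}
Let $k_0:=\lceil\epsilon^{-2}\rceil$. Put $w_k:=1/(\pi(k+k_0+1))$ for
$0\le k<N$, and $w_k:=0$ for $k\ge N$. Define
\[
 t_k:=\sum_{j\ge k}w_j,\qquad G:=t_0,\qquad S:=RG,\qquad
 \eta:=\sum_kw_k^2\le\epsilon^2 .
\]
Choose the least $N$ for which $S\ge1/\epsilon+5$. Then $S\le1/\epsilon+6$.
Comparison with an integral gives $N=O(\epsilon^{-2}e^{\pi/(R\epsilon)})$.

Let $H:=(w_{j+k})_{0\le j,k<N}$ act on tuples
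$\mathbf e=(e_0,\ldots,e_{N-1})$ of vectors in $\RR^m$. Hilbert's inequality
\cite[Chapter IX]{hlp} says that the matrix $(1/(j+k+1))_{j,k\ge0}$ has norm
$\pi$. Entrywise comparison gives $\|H\|\le1$. With the convention
$(H\mathbf e)_N=0$, the linear maps
\[
 U\mathbf e:=\sum_kw_ke_k,\qquad
 V\mathbf e:=\sum_{j=0}^{N-1}w_j(H\mathbf e)_{j+1}
\]
have norm at most one. If $\mathbf e'=(a,e_0,\ldots,e_{N-2})$, then
$(H\mathbf e')_j=w_ja+(H\mathbf e)_{j+1}$. Consequently,
\begin{equation}\label{eq:shift}
 \|H\mathbf e'\|^2-\|H\mathbf e\|^2
 =-\|U\mathbf e\|^2+2a^TV\mathbf e+\eta\|a\|^2 .
\end{equation}

\paragraph{Losses.}
For $z=(x,u)$ with $x\in X$ and $\|u\|\le1$, let
\[
 \hat g(z):=f(x,\xi)+h(u),\qquad \hat e(z):=c(x,\xi)-u .
\]
Write $g(z)$ and $e(z)$ for their means, and
$\sigma^2(z):=\EE_P\|\hat e(z)-e(z)\|^2\le1$. Put $\beta:=1+2\epsilon$ and
$Q_r:=H^2+(r-1)\eta I$, so that $\beta I-Q_r\succeq\epsilon I$ for $r\le R$.
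Start from $d_0=\nu_0=0\in\RR^m$. The variables of the $r$th call are
$\mathbf z=(z_0,\ldots,z_{N-1})$ and $\mathbf v=(v_0,\ldots,v_{N-1})$, with
$\|v_k\|\le2$. With $\hat{\mathbf e}:=(\hat e(z_k))_k$ and
$\|\mathbf e\|_Q^2:=\langle\mathbf e,Q\mathbf e\rangle$, the loss is
\begin{align*}
 \ell_r:={}&\sum_k\Bigl[\bigl(t_k+(r-1)G\bigr)\hat g(z_k)
      +(t_kd_{r-1}+\nu_{r-1})^T\hat e(z_k)\Bigr]\\
 &+\tfrac12\|\hat{\mathbf e}\|_{Q_r}^2
  +\tfrac12\|\hat{\mathbf e}-\mathbf v\|_{\beta I-Q_r}^2 .
\end{align*}
It is convex for each $\xi$. Minimize its expectation to within
$\tau:=\epsilon^7/2$. From the answer $(\mathbf z^r,\mathbf v^r)$, set
\[
 d_r:=d_{r-1}+U\mathbf v^r,\qquad \nu_r:=\nu_{r-1}+Gd_{r-1}+V\mathbf v^r .
\]
We have $\|d_r\|\le2S$ and $\|\nu_r\|\le4S^2$, so $|\ell_r|=O(NS^2)$. This
gives the stated value of $\delta$. The output $p$ puts mass $w_k/S$ on the
$x$-component of $z_k^r$, for every $k$ and $r$.

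\paragraph{The estimate sequence.}
Define
\[
 q_r(z):=rG\,g(z)+\nu_r^Te(z)+\tfrac12r\eta\|e(z)\|^2+\tfrac12\beta\sigma^2(z).
\]
With $\mathbf e:=(e(z_k))_k$, the expected loss is
$\Phi_r(\mathbf z)+\frac12\|\mathbf e-\mathbf v\|_{\beta I-Q_r}^2$, where
\[
 \Phi_r(\mathbf z):=\sum_kq_{r-1}(z_k)
 +\sum_kt_k\bigl(g(z_k)+d_{r-1}^Te(z_k)\bigr)+\tfrac12\|H\mathbf e\|^2 .
\]
The choice $\mathbf v=\mathbf e$ is always admissible. Hence
$\|\mathbf e^r-\mathbf v^r\|\le\epsilon^3$, and $\mathbf z^r$ minimizes
$\Phi_r$ to within $\tau$. Compare it with $(z,z_0^r,\ldots,z_{N-2}^r)$ for an
arbitrary $z$. By \eqref{eq:shift},
\begin{align*}
 -\tau\le{}&q_r(z)-q_{r-1}(z_{N-1}^r)-\sum_kw_kg(z_k^r)\\
 &-\tfrac12\bigl(\|d_{r-1}+U\mathbf e^r\|^2-\|d_{r-1}\|^2\bigr)
   +e(z)^TV(\mathbf e^r-\mathbf v^r).
\end{align*}
The last term is at most $2\epsilon^3$. Also,
$\frac12\|d_{r-1}+U\mathbf e^r\|^2\ge\frac12\|d_r\|^2-2S\epsilon^3$. Therefore
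\[
 \inf q_r\ge\inf q_{r-1}+\sum_kw_kg(z_k^r)
 +\tfrac12\bigl(\|d_r\|^2-\|d_{r-1}\|^2\bigr)-(3+2S)\epsilon^3 .
\]
We have $\inf q_0\ge0$. Testing $q_R$ at $z=(x,C(x))$, and using convexity of
the problem, gives $\inf q_R\le SW^*+\beta/2$. Let $\bar g$ and $\bar e$ be the
averages of $g(z_k^r)$ and $e(z_k^r)$ with weights $w_k/S$. Summation over $r$
yields
\[
 S\bar g+\tfrac12\|d_R\|^2\le SW^*+\tfrac\beta2+(3+2S)\epsilon^2 .
\]
Since $h$ is convex and $1$-Lipschitz, $W(p)\le\bar g+\|\bar e\|$. Moreover,
$S\|\bar e\|\le\|d_R\|+\epsilon^2\le\frac12+\frac12\|d_R\|^2+\epsilon^2$. Thus
\[
 S\bigl(W(p)-W^*\bigr)\le1+\epsilon+(4+2S)\epsilon^2\le1+5\epsilon\le S\epsilon .
 \qedhere
\]
\end{proof}

\section{Lower bounds from martingales of problems}\label{s:lower}

In this section $\xi$ has finitely many independent coordinates, each uniform
on a finite set with at least two elements. They are revealed in stages
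$t=1,\ldots,N$ according to a fixed schedule, with at least one new coordinate
per stage. Let $\cF_t$ be the information available at stage $t$, and let $P_t$
be the conditional law of $\xi$ given $\cF_t$. Then $(P_t)$ is a martingale of
laws, and a realization of $P_t$ determines $t$ and $P_1,\ldots,P_{t-1}$. A
reduction must work for each such realization.

\subsection{Counting revisions}

\begin{lemma}[Revision bound]\label{lem:revision}
Suppose that, on every outcome, no decision is an $\epsilon$-solution for two
of the laws $P_1,\ldots,P_N$. Then every $(R,\delta)$-reduction of accuracy
$\epsilon$, deterministic or randomized, satisfies
\[
 (1+1/\delta)^R\ge N/2 .
\]
\end{lemma}

\begin{proof}
By adding idle calls, assume that exactly $R$ calls are made. Fix
$0<\eta<\delta$, and choose an $\eta$-answer $y(\ell,P)$ for each loss and each
law.

Given a loss $\ell$ and a stage $s$, define the \emph{lazy sequence} as
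follows. Put $y_s:=y(\ell,P_s)$. For $t>s$, keep $y_t:=y_{t-1}$ if this is a
$\delta$-answer for $P_t$, and otherwise put $y_t:=y(\ell,P_t)$. Call $s$ and
the replacement times \emph{renewals}. Suppose that $\ell$ is determined by
$\cF_s$, and let $Z_t:=\int\ell(y_t,\cdot)\,dP_t\in[0,1]$. Given $\cF_{t-1}$,
the variable $\int\ell(y_{t-1},\cdot)\,dP_t$ has mean $Z_{t-1}$. It equals
$Z_t$ if there is no replacement, and it exceeds $Z_t$ by at least
$\delta-\eta$ otherwise. Summing over $t$ shows that the expected number of
renewals, given $\cF_s$, is at most
\[
 \beta:=1+\frac1{\delta-\eta}.
\]

We now define a solver for $P_t$. Set $s_0:=1$. It answers the $r$th loss by
the term with index $t$ of the lazy sequence started at $s_{r-1}$, and lets
$s_r$ be the last renewal of that sequence not exceeding $t$. Every answer is a
$\delta$-answer for $P_t$. It depends only on $P_t$ and the submitted losses.

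Fix the internal randomness of the reduction. Its interaction with the solver
for $P_t$ will be called \emph{run $t$}. Say that $t$ is an \emph{$r$-start} if
$s_r=t$ in run $t$. This event belongs to $\cF_t$. Let $n_r$ be the number of
$r$-starts, so that $n_0=1$. Induction on $r$ shows that if $s_r=s$ in run $t$,
then runs $s,\ldots,t$ have the same first $r$ losses, the same answers to
them, and the same indices $s_1,\ldots,s_r$. In particular, $s$ is an
$r$-start, and these runs share their next loss, which is determined by
$\cF_s$. Each $(r+1)$-start is thus a renewal of the lazy sequence for that
loss begun at some $r$-start. Hence $\EE n_{r+1}\le\beta\,\EE n_r$, and
$\EE n_R\le\beta^R$.

The $N$ runs produce at most $n_R$ different outputs, and each output succeeds
in at most one run. Average also over the internal randomness. Each run succeeds
with probability at least $1/2$, so $N/2\le\beta^R$. Let $\eta\downarrow0$.
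\end{proof}

\subsection{Sharp bounds for linear programs}

Both families below have $X=\{1,\ldots,N\}\times\{-1,1\}$, so that optimization
over decisions is a linear program on a simplex. The coordinates of $\xi$
include signs $J_1,\ldots,J_N$, with $J_t$ revealed at stage $t$. The objective
is
\begin{equation}\label{eq:lp-objective}
 f\bigl((s,j),\xi\bigr):=-jJ_s ,
\end{equation}
and the constraint integrand depends on $(s,j)$ only through $s$.

\begin{lemma}[Separation of stages]\label{lem:separation}
Suppose that, under every $P_t$, the points with $s=t$ have $C=0$, and
$\phi(p)>\epsilon$ whenever $p\{s<t\}\ge1-\epsilon$. Then the hypothesis of
Lemma~\ref{lem:revision} holds.
\end{lemma}

\begin{proof}
Under $P_t$, the point $(t,J_t)$ is feasible and has the least possible
objective value, $-1$. Thus $W^*=F^*=-1$, and an $\epsilon$-solution satisfies
\begin{equation}\label{eq:usual}
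 F(p)\le F^*+\epsilon,\qquad\phi(p)\le\epsilon .
\end{equation}
Points with $s>t$ have objective value zero, so $p\{s\le t\}\ge1-\epsilon$. At
every later stage, this decision has $\phi(p)>\epsilon$.
\end{proof}

It remains to make every mixture of earlier solutions infeasible, using bounded
constraints whose means change only by martingale increments.

\begin{theorem}[Lower bound]\label{th:lower}
Let $0<\epsilon\le1/10$.
\begin{enumerate}
\item In setting (E), there is a linear program for which every
$(R,\delta)$-reduction of accuracy $\epsilon$ satisfies
\[
 R\log(1+1/\delta)\ge\pi/\epsilon-12 .
\]
\item In setting (M), for every $m\ge\epsilon^{-3}$, there is a linear program
with $m$ expectation constraints for which every such reduction satisfies
\[
 R\log(1+1/\delta)\ge(1/\epsilon-3)\log\lfloor m\epsilon^3\rfloor-\log2 .
\]
\end{enumerate}
Both bounds hold for randomized reductions. They also hold if the output is
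only required to satisfy \eqref{eq:usual} whenever the problem is feasible.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:separation}. The proof of that lemma
uses only \eqref{eq:usual}, and every $P_t$ gives a feasible problem, so the
last assertion will follow as well.

\paragraph{The Euclidean violation.}
Let $a_k:=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-z)^{-1/2}$. They
satisfy
\begin{equation}\label{eq:sqrt}
 \sum_{j=0}^ka_ja_{k-j}=1\quad(k\ge0),\qquad a_k^2\le\frac1{\pi k}\quad(k\ge1).
\end{equation}
Take $N:=\lfloor\exp(\pi/\epsilon-3\pi-1)\rfloor$ and
$K:=\lceil1/\epsilon\rceil$. Then
\[
 \Gamma:=\sum_{k<N}a_k^2\le1+\frac{1+\log N}{\pi}\le\frac1\epsilon-2 .
\]
Let $I_r$ be uniform on $\{1,\ldots,K\}$ and revealed at stage $r$. Let
$e_{r,i}$ be the standard basis vectors of $\RR^{NK}$. Define
\[
 u_r:=e_{r,I_r}-\frac1K\sum_{i=1}^Ke_{r,i},\qquad
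 c(s,\xi):=\Gamma^{-1/2}\sum_{r=s+1}^Na_{r-s-1}u_r .
\]
The vectors $u_r$ are orthogonal, have mean zero, and have norm at most one.
Thus $\|c\|\le1$. Under $P_t$, the mean $C(s)$ is the same sum restricted to
$r\le t$. In particular, it vanishes for $s\ge t$. The multiplier
\[
 \mu_t:=\Gamma^{-1/2}\sum_{r=1}^ta_{t-r}e_{r,I_r}
\]
belongs to $\cM$. By \eqref{eq:sqrt}, $\mu_t^TC(s)=(1-1/K)/\Gamma$ for every
$s<t$. If $p\{s<t\}\ge1-\epsilon$, then
\[
 \phi(p)\ge\mu_t^TC(p)\ge\frac{(1-\epsilon)^2}{1/\epsilon-2}>\epsilon .
\]
Lemma~\ref{lem:revision} applies, and
$\log(N/2)\ge\pi/\epsilon-3\pi-1-\log4\ge\pi/\epsilon-12$.

\paragraph{The maximum violation.}
Set
\[
 L:=\lfloor1/\epsilon\rfloor-2,\qquad K:=\lceil\epsilon^{-2}\rceil,\qquad
 B:=\lfloor m\epsilon^3\rfloor .
\]
Then $LK\le\epsilon^{-3}$, so $LBK\le m$. Identify the $N:=B^L$ stages with the
words in $\{0,\ldots,B-1\}^L$, in lexicographic order. For each word $\sigma$
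of length $l\in\{1,\ldots,L\}$, let $I_\sigma$ be uniform on $\{1,\ldots,K\}$.
It is known at stage $t$ exactly when $\sigma\le t|_l$. For $1\le l\le L$,
$0\le k<B$, and $1\le i\le K$, define
\[
 c_{l,k,i}(s,\xi):=\one\{s_l<k\}
 \Bigl(\one\{I_{(s|_{l-1},k)}=i\}-\frac1K\Bigr).
\]
Any remaining constraints are identically zero. All values lie in
$[-1/K,1-1/K]$.

At stage $t$, the point $s=t$ involves only variables $I_{(t|_{l-1},k)}$ with
$k>t_l$. These are unrevealed, so $C(t)=0$. The set $\{s<t\}$ is the union of
the $L$ sets
\[
 S_l:=\{s:s|_{l-1}=t|_{l-1},\ s_l<t_l\}.
\]
If $p\{s<t\}\ge1-\epsilon$, some $S_l$ has mass at least $(1-\epsilon)/L$. The
constraint with index $(l,t_l,I_{t|_l})$ has mean $1-1/K$ on $S_l$, and mean at
least $-1/K$ elsewhere. Hence
\[
 \phi(p)\ge\frac{1-\epsilon}{L}-\frac1K
 \ge\frac{\epsilon(1-\epsilon)}{1-2\epsilon}-\epsilon^2>\epsilon .
\]
Lemma~\ref{lem:revision} and $L\ge1/\epsilon-3$ complete the proof.
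\end{proof}

Let $\delta^*(R,\epsilon)$ be the supremum of the $\delta\in(0,1]$ for which
every problem in the given setting has an $(R,\delta)$-reduction of accuracy
$\epsilon$. In (M) this number also depends on $m$. Recall $A$ from
\eqref{eq:A-kappa}.

\begin{corollary}[The sharp tradeoff]\label{cor:sharp}
Let $\epsilon\to0$ and $1\le R=o(A/\log A)$. In setting (M), suppose also that
$\log(1/\epsilon)=o(\log m)$. Then
\[
 R\log\Bigl(1+\frac1{\delta^*(R,\epsilon)}\Bigr)=(1+o(1))
 \begin{cases}\pi/\epsilon,&\text{in (E)},\\
 (\log m)/\epsilon,&\text{in (M)}.\end{cases}
\]
If instead $\delta=A^{-a}$ for a fixed $a\ge K_0+1$, the least number of calls
that suffices for every problem is of exact order $A/\log A$, with constants
depending only on $a$. This holds in (E), and in (M) when $m\ge\epsilon^{-4}$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:upper} bounds the left side by $\kappa/\epsilon+O(R\log A)$,
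and Theorem~\ref{th:lower} bounds it from below. In (M), the hypothesis gives
$\log A=o(\log m)$, so both $\kappa$ and $\log\lfloor m\epsilon^3\rfloor$ are
asymptotic to $\log m$.

For the second assertion, $R=\lceil\kappa/(\epsilon\log A)\rceil$ suffices by
\eqref{eq:upper}. In (M), the condition $m\ge\epsilon^{-4}$ gives
$\kappa=O(\log m)$ and $m\epsilon^3\ge m^{1/4}\ge10$. Hence, in both settings,
$\kappa/\epsilon$ and the right side in Theorem~\ref{th:lower} are of order
$A$.
\end{proof}

For $R=1$ in setting (E), the two theorems give the more precise statement
\[
 \log\bigl(1/\delta^*(1,\epsilon)\bigr)=\pi/\epsilon+O(\log(1/\epsilon)).
\]
With polynomial accuracy, as in the second part of the corollary,
$\Theta(1/(\epsilon\log(1/\epsilon)))$ calls are necessary and sufficient. For
the problems of Theorem~\ref{th:convex}, that many convex calls suffice, with
polynomial accuracy and polynomially many copies of $x$ in each.

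\subsection{Why smoothness and strict feasibility do not suffice}

The preceding programs have $2N$ variables, and we have not given them a Slater
margin. Neither feature is needed for a superpolynomial lower bound.

\begin{theorem}[Smooth convex problems of polynomial dimension]\label{th:smooth}
For every integer $L\ge1$ there is a problem in setting (M), on a polytope of
dimension $O(L^6)$ and with $O(L^3)$ expectation constraints, having the
following properties. The objective is linear and deterministic. Every
$c_i(\cdot,\xi)$ is convex with $2$-Lipschitz gradient. One fixed point
satisfies $c_i\le-1/3$ for all $i$ and $\xi$, and $W^*=F^*$ for every law.
Nevertheless, for $\epsilon=1/(5760L^2)$, every $(R,\delta)$-reduction of
accuracy $\epsilon$ satisfies
\[
 (1+1/\delta)^R\ge2^{L-1}.
\]
\end{theorem}

\begin{proof}
Put $\alpha:=1/(12L)$ and $K:=4/\alpha^2$, so that $\epsilon=\alpha^2/40$.

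\paragraph{The domain.}
For each $l\le L$, choose unit vectors $v_{\sigma,j}\in\RR^d$, indexed by
$\sigma\in\{0,1\}^l$ and $j\in\{-1,1\}$, whose pairwise inner products have
absolute value at most $\alpha^2/2$. Random sign vectors, Hoeffding's
inequality, and a union bound show that $d=O(L/\alpha^4)=O(L^5)$ is enough. For
$s\in\{0,1\}^L$ and $\mathbf j\in\{-1,1\}^L$, let
\[
 x^{s,\mathbf j}:=(v_{s|_1,j_1},\ldots,v_{s|_L,j_L})\in(\RR^d)^L ,
\]
and let $X_0$ be the convex hull of these points. For $|\sigma|=l$, put
\[
 \psi_{\sigma,j}(x):=(v_{\sigma,j}^Tx_l-\alpha)_+^2 .
\]

Consider a sum of distinct functions $\psi_{\sigma,j}$ from one level $l$. It is
convex. At each point $x^{s,\mathbf j}$ at most one summand is nonzero, so the
sum takes values in $[0,1]$ on $X_0$. Suppose that $q$ of the vectors satisfy
$v_{\sigma,j}^Tx_l\ge\alpha$, where $\|x_l\|\le1$. Estimating the norm of their
sum gives $q^2\alpha^2\le q+q^2\alpha^2/2$, so $q\le2/\alpha^2$. Their Gram
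matrix then has norm at most $1+q\alpha^2/2\le2$. The sum is continuously
differentiable and piecewise quadratic, and it follows that its gradient is
$4$-Lipschitz on $X_0$.

\paragraph{The problem.}
For each nonempty binary word $\sigma$ of length at most $L$, let $J_\sigma$ be
a sign and let $I_\sigma\in\{1,\ldots,K\}$. Define
\[
 g_{l,0}:=\sum_{|\sigma|=l}\psi_{\sigma,-J_\sigma},\qquad
 g_{l,i}:=\sum_{|\sigma|=l,\ I_\sigma=i}(\psi_{\sigma,1}+\psi_{\sigma,-1})
 \quad(1\le i\le K).
\]
On $X:=X_0\times[0,2]$, with variables $(x,u)$, take
\[
 f:=u/6,\qquad c_{l,i}:=(g_{l,i}(x,\xi)-u)/3\quad(1\le l\le L,\ 0\le i\le K).
\]
Then $c_{l,i}\in[-2/3,1/3]$, and $u=2$ provides the Slater margin. Let
$\gamma(x):=\max_{l,i}\EE_Pg_{l,i}(x,\xi)$. We have $W(x,u)\ge\gamma(x)/6$,
with equality at the feasible point $u=\gamma(x)$. Hence
$W^*=F^*=\frac16\min\gamma$.

\paragraph{Separation of stages.}
The stages are the words $t\in\{0,1\}^L$ in lexicographic order. For
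$|\sigma|=l$, the sign $J_\sigma$ is known at stage $t$ exactly when
$\sigma\le t|_l$, and $I_\sigma$ is known exactly when $\sigma<t|_l$.

Consider $x^{t,\mathbf j}$ with $j_l=J_{t|_l}$. Under $P_t$, all $g_{l,0}$
vanish there. The other functions have mean at most $1/K$, because $I_{t|_l}$
is unrevealed. Thus the barycenter $(x,u)$ of an $\epsilon$-solution for $P_t$
satisfies
\begin{equation}\label{eq:gamma-small}
 \gamma(x)\le1/K+6\epsilon<\alpha^2/2 .
\end{equation}

Fix, independently of $t$, a representation of $x$ as the mean of
$x^{s,\mathbf j}$ under a probability $\lambda$. Suppose that
$\lambda\{s=t\}\le1/2$. Classify the words $s\ne t$ by their first disagreement
with $t$. There are then a level $l$, a word $\sigma\ne t|_l$ of length $l$,
and a sign $j$ such that
\[
 \lambda\{s|_l=\sigma,\ j_l=j\}\ge\frac1{4L}=3\alpha .
\]
It follows that $v_{\sigma,j}^Tx_l\ge3\alpha-\alpha^2/2\ge2\alpha$, and so
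$\psi_{\sigma,j}(x)\ge\alpha^2$. If $\sigma<t|_l$, then $I_\sigma$ is known,
and $g_{l,I_\sigma}$ has mean at least $\alpha^2$ at $x$. If $\sigma>t|_l$,
then $J_\sigma$ is unrevealed, and $g_{l,0}$ has mean at least $\alpha^2/2$.
Both cases contradict \eqref{eq:gamma-small}. Therefore $\lambda\{s=t\}>1/2$,
which can hold for only one $t$. Apply Lemma~\ref{lem:revision} with $N=2^L$.
\end{proof}

\begin{example}[Nonconvex problems require randomized decisions]
Theorem~\ref{th:upper} fails if the output must be a single point of $X$. Use
the objective \eqref{eq:lp-objective}, let $I_t$ be a sign revealed at stage
$t$, and set
\[
 c(s,\xi):=2^{-1/2}(I_{s+1},-I_{s+1})\quad(s<N),\qquad c(N,\xi):=0 .
\]
This problem is in setting (E). For $\epsilon\le1/10$, the only point of $X$
that is an $\epsilon$-solution under $P_t$ is $(t,J_t)$. The proof of
Lemma~\ref{lem:revision} gives $(1+1/\delta)^R\ge N/2$ for reductions with such
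outputs, and $N$ is arbitrary.
\end{example}

\section{Conclusions}

The penalty function of a bounded expectation-constrained problem can be
replaced by losses of a single observation, provided that randomized decisions
are allowed in the nonconvex case. In the regimes of Corollary~\ref{cor:sharp},
the worst-case price is asymptotically $\pi/\epsilon$ natural digits of
subproblem accuracy for the Euclidean violation, and $(\log m)/\epsilon$ for
the maximum violation. No choice of loss or auxiliary variables lowers it.

These bounds concern black-box reductions. They are not lower bounds on sample
complexity, and Remark~\ref{rem:easy} shows that a second independent
observation avoids them. The sharp examples also use a number of constraints
that grows as $\epsilon$ decreases. We have not determined the optimal tradeoff
for fixed $m$, or the best exponent in Theorem~\ref{th:smooth}.

\end{document}
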